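\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rf}{\mathcal{F}}
\newcommand{\irr}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conf}{\operatorname{conf}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Mining All Irredundant Reasons of a Random Forest\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule that fixes a few features and thereby makes a class very likely is a natural explanation of a random forest. However, exhaustive search for such rules of length $k$ takes time $n^{\Omega(k)}$ for $n$ features, and much of its output is redundant. We call a rule $\epsilon$-irredundant if deleting any one of its conditions changes the probability of the class by at least $\epsilon$. We prove that, for every classifier with independent features, a random input satisfies on average at most $O(\log(1/\epsilon)+1/(k\epsilon^2))^k$ such rules of length at most $k$. This bound depends neither on the model nor on the number of features or their domains, and random forests attain it. The proof is an algorithm. For fixed $\epsilon$, it lists all irredundant rules that cover a $\kappa$-fraction of the inputs in time polynomial in the size of the forest and $1/\kappa$. It also lists all irredundant reasons of length at most $k$ for a typical input with $2^{O(k)}\tO(n)$ evaluations of the model, however small their coverage. A variant applies to weakly dependent features.
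\end{abstract}

\section{Introduction and Related Work}

Random forests \cite{Bre01} classify an input by letting many decision trees vote. Each tree is a readable set of rules, but the outcome of the vote is hard to trace. One way to explain it is to give \emph{sufficient reasons}, that is, partial assignments that force a class \cite{IM21}. As these tend to be long, one often asks only that the class becomes likely. This leads to anchors \cite{RSG18}, $\delta$-relevant sets \cite{WMHK21} and the almost sufficient reasons that Potyka, Yin and Toni obtain from their argumentation and Markov network encodings of a forest \cite{PYT22}.

Potyka et al.\ want to describe the forest as a whole and therefore look for \emph{all} such reasons. Their implementation tries every assignment to one or two features, and they observe that it reports many redundant reasons. They propose to replace this search by rule mining. Two questions have to be answered for that. How many reasons are left once the redundant ones are discarded? And can they be found without going through all candidates?

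What is known is mostly discouraging. Shortest probabilistic reasons are hard to compute and to approximate \cite{WMHK21}, even for one decision tree \cite{ABRS22,Koz23}. A single input of a tree ensemble can have exponentially many maximal exact reasons \cite{Enu26}. There are positive results for linear models \cite{SAM25}. For arbitrary classifiers on the uniform Boolean cube, Blanc, Lange and Tan find one reason for most inputs, of length polynomial in the average certificate complexity \cite{BLT21}; see \cite{KB26} for a recent account. In rule mining, a standard remedy for redundancy is to require that every condition improves the confidence of the rule \cite{BAG00,Web07}. This property is not inherited by subrules, so levelwise search \cite{AS94} cannot simply discard the candidates that lack it. On the uniform Boolean cube, one can first find the large Fourier coefficients \cite{GL89} and search only among their variables. For a fixed minimum improvement, this leaves $2^{O(k^2)}$ candidates of length $k$, which is quasipolynomial in the inverse coverage.

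We answer both questions for arbitrary classifiers with independent features, which includes the setting of \cite{PYT22}. Let $\epsilon$ be the minimum improvement.
\begin{itemize}
\item The average number of irredundant rules of length at most $k$ that an input satisfies is $\Theta(\log(1/\epsilon)+1/(k\epsilon^2))^k$ in the worst case (Theorem~\ref{thm:count}).
\item For fixed $\epsilon$, all irredundant rules with coverage at least $\kappa$ can be listed in polynomial time (Theorem~\ref{thm:global}). For uniform features, the exponent of $1/\kappa$ is $\log_2\log(1/\epsilon)+O(1)$, which is optimal up to the additive constant.
\item For fixed $\epsilon$ and most inputs, all irredundant reasons of logarithmic length can be listed in polynomial time, regardless of their coverage and of the domain sizes (Theorem~\ref{thm:local}). For worst-case inputs, no black-box algorithm can do this.
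\end{itemize}
We also treat ties, interval conditions and weakly dependent features (Theorem~\ref{thm:dep}). To our knowledge, these are the first polynomial bounds on the number of such rules and on the time needed to list them.

Our proofs use several ideas from elsewhere. Like Karger \cite{Kar93}, we count objects by giving a random process that returns each of them with noticeable probability. The repeated random restrictions are inspired by work on sunflowers and decision list compression \cite{ALWZ21,LWZ21}. The analysis uses an entropy inequality of Shearer type \cite{MT10}, in the spirit of the entropic proof of Chang's inequality \cite{IMR14}, and reverse hypercontractivity \cite{MOS13}. All proofs are given in the appendix.

\section{Random Forests and Irredundant Reasons}

We consider features $X=(X_1,\dots,X_n)$ with finite domains and joint distribution $\mu$, and we write $[n]=\{1,\dots,n\}$. Except in Section~\ref{sec:dep}, the features are independent. A \emph{classifier} is a possibly randomized function of $X$ whose output $Y$ takes finitely many values. We access it only through \emph{evaluations}: we fix some features, draw the others at random and observe $Y$.

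For a random forest $\rf$, the thresholds in the trees cut every numerical domain into finitely many cells, and the output depends only on the cells. In \cite{PYT22}, the value of a feature is its cell and $\mu$ is uniform. The output is the class with the most votes, or $\bot$ in case of a tie. An evaluation takes linear time.

A \emph{rule} $\rho=a_S$ assigns a value $a_i$ to every feature $i$ in a set $S\subseteq[n]$. Its \emph{length} is $|\rho|=|S|$ and its \emph{coverage} is $\mu(\rho)=P(X_S=a_S)$. We only consider rules with positive coverage. We write $\rho-i$ for $\rho$ without the condition on feature $i$, and $\rho\cup\sigma$ for the conjunction of rules on disjoint features. Throughout, we fix a class $y$ and let
\[
\conf(\rho)=P(Y=y\mid\rho)
\]
be the \emph{confidence} of $\rho$. If $\conf(\rho)\geq\delta$, then $\rho$ is a \emph{$\delta$-sufficient reason} for $y$. For forests without ties, $\conf(\rho)$ is the query $P_\rf(y\mid\rho)$ to the Markov network of \cite{PYT22}. We return to ties in Section~\ref{sec:ties}.

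\begin{definition}[Irredundant Rule]
Let $0<\epsilon\leq1$. A rule $\rho=a_S$ is \emph{$\epsilon$-irredundant} if $|\conf(\rho)-\conf(\rho-i)|\geq\epsilon$ for all $i\in S$. We let $\irr(k,\epsilon)$ denote the set of $\epsilon$-irredundant rules of length at most $k$.
\end{definition}

This requirement is weaker than the minimum improvement constraint of \cite{BAG00}, which compares $\rho$ with all its proper subrules and admits only increases in confidence. We also put no lower bound on the confidence. Our upper bounds therefore apply to that constraint and to every threshold $\delta$.

\begin{example}
\label{ex:running}
Consider uniform Boolean features and three trees. The first votes $Pos$ iff $X_1\vee X_2$, the second votes $Pos$ iff $X_3\vee X_4$, and the third always votes $Neg$. The rule $(X_1=1,X_3=1)$ has confidence $1$ for $Pos$. Deleting either condition lowers the confidence to $3/4$, so the rule is $1/4$-irredundant. Its $2^{k-2}\binom{n-2}{k-2}$ extensions of length $k>2$ are sufficient reasons as well, but none of them is irredundant.
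\end{example}

\begin{example}
\label{ex:parity}
Let $Y$ be the parity of $k$ unknown uniform Boolean features. Every assignment to these features is $1/2$-irredundant, but all shorter rules have confidence $1/2$. Hence, the confidences of shorter rules give no hint where to search.
\end{example}

Given a $\delta$-sufficient reason of length $k$, we can keep deleting conditions whose removal changes the confidence by less than $\epsilon$. We end with a $(\delta-k\epsilon)$-sufficient reason in $\irr(k,\epsilon)$ that covers all inputs covered by the original one. In this sense, $\irr(k,\epsilon)$ summarizes all reasons of length at most $k$.

\section{The Number of Irredundant Reasons}

The size of $\irr(k,\epsilon)$ can be increased at will by cutting cells into smaller cells. The natural quantity is therefore the total coverage of these rules, which equals the expected number of them that a random input satisfies. For $k\geq1$, we let
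\[
B=B(k,\epsilon)=610\Big(\ln\frac{e}{\epsilon}+\frac{1}{k\epsilon^2}\Big).
\]

\begin{theorem}
\label{thm:count}
\begin{enumerate}
\item For every classifier with independent features,
\[
\sum_{\rho\in\irr(k,\epsilon)}\mu(\rho)\leq B^k .
\]
\item There is an absolute constant $c>0$ such that, for all $k\geq1$ and $\epsilon\leq1/4$, this sum is at least $(cB)^k$ for some random forest with uniform Boolean features, two classes and no ties.
\end{enumerate}
\end{theorem}

The two terms in $B$ correspond to two ways in which conditions can replace each other. They can be alternatives in a disjunction, as in Example~\ref{ex:running}, or they can be votes in a close election. The following proposition makes this precise and implies item~2.

\begin{proposition}
\label{prop:lower}
Let $k\geq1$ and $\epsilon\leq1/4$. Among the forests with uniform Boolean features, two classes and no ties, there is
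\begin{enumerate}
\item one with $\lfloor\log_2(1/\epsilon)\rfloor^k$ many $\epsilon$-irredundant rules of length $k$ and confidence $1$,
\item one with at least $(32k\epsilon^2)^{-k}$ many $\epsilon$-irredundant rules of length $k$.
\end{enumerate}
\end{proposition}

\section{A Probabilistic Sieve}

Example~\ref{ex:parity} suggests that we should shrink rules rather than grow them. The \emph{sieve} in Figure~\ref{fig:sieve} starts from a random part $x_R$ of an input $x$. In every round, it tests which conditions seem to matter, locks some of them, and deletes about half of the unlocked ones.

The test is based on a \emph{score} $s_j(\sigma)$, defined for every rule $\sigma$ and every feature $j$ fixed by $\sigma$, and on a threshold $\theta>0$. As scores have to be estimated, we leave a gap. An answer of $test(\sigma,j)$ is \emph{valid} unless it rejects although $s_j(\sigma)\geq\theta$ or accepts although $s_j(\sigma)<\theta/2$.

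\begin{figure}[t]
\begin{align*}
&\textbf{Input: }\text{an input }x,\text{ parameters }\eta,\lambda\in(0,1/2]\\
&\textbf{Output: }\text{a rule satisfied by }x\\[0.2cm]
&R\leftarrow\text{each feature independently with probability }\eta\\
&K\leftarrow\emptyset\\
&\textbf{WHILE }R\neq K:\\
&\qquad\textbf{FOR }j\in R\setminus K:\\
&\qquad\qquad\textbf{IF }test(x_R,j):\text{ add $j$ to $K$ with probability }\lambda\\
&\qquad\text{delete each $j\in R\setminus K$ from $R$ independently with probability }1/2\\
&\textbf{RETURN }x_K
\end{align*}
\caption{The sieve. $R$ contains the remaining and $K$ the locked features.}
\label{fig:sieve}
\end{figure}

\subsection{Success Probability of the Sieve}

A \emph{$u$-random subset} of a set contains every element independently with probability $u$. The sieve has a good chance to find $\rho$ if the score behaves well when random conditions are added to $\rho$. The conditions of $\rho$ should keep a high score, and few of the added conditions should get one.

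\begin{lemma}
\label{lem:sieve}
Let $\mu$ be any distribution and $\rho=a_S$ a rule. Let $X$ be drawn from $\mu$ conditioned on $\rho$, and let $A$ be an independent $u$-random subset of $[n]\setminus S$. Suppose that, for all $0<u\leq\eta$,
\begin{enumerate}
\item[(a)] $P(s_i(\rho\cup X_A)<\theta)\leq c_1u$ for every $i\in S$, and
\item[(b)] $\E\,|\{j\in A\mid s_j(\rho\cup X_A)\geq\theta/2\}|\leq c_2u$.
\end{enumerate}
Then, for every input $x$ that satisfies $\rho$, there is an event in the coin tosses of the sieve on which every run with valid answers returns $\rho$. Its probability $w_\rho(x)$ is positive and satisfies
\[
\E[\ln w_\rho(X)\mid\rho]\ \geq\ |\rho|\,\big(\ln(\eta\lambda)-2c_1\eta\ln2\big)-4c_2\eta\lambda .
\]
\end{lemma}

Note that the conditions of $\rho$ need not have a high score in the same round. A union bound over them would force $\eta=O(1/k)$ and cost a factor $k^k$. In the sieve, each condition only has to survive until its own score becomes high, which takes a constant number of rounds on average.

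\subsection{Scoring Conditions}

We now define a score for which $c_1$ is only logarithmic in $1/\epsilon$. Let $p(\sigma)$ be the distribution of $Y$ given $\sigma$, and let $H(\sigma)$ be its entropy in nats. We compare distributions by the squared Hellinger distance
\[
d(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2=1-\langle\sqrt p,\sqrt q\rangle\in[0,1].
\]

\begin{definition}[Gain and Smoothed Gain]
The \emph{gain} of a feature $j$ fixed by $\sigma$ is $G_j(\sigma)=d(p(\sigma),p(\sigma-j))$. Let $\sigma^+$ be obtained from $\sigma$ by fixing a $1/2$-random subset of the free features to fresh values drawn from $\mu$. The \emph{smoothed gain} is $\varphi_j(\sigma)=\E\,G_j(\sigma^+)$.
\end{definition}

Intuitively, fixing half of the free features prevents positive and negative effects of $j$ from cancelling. Leaving the other half free averages out effects that are visible only in almost complete inputs. The next two lemmas give (a) and (b) for this score. In both, $\rho=a_S$, $X$ and $A$ are as in Lemma~\ref{lem:sieve} and $u\leq1/2$.

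\begin{lemma}
\label{lem:true}
If $i\in S$ and $G_i(\rho)\geq\tau>0$, then $P(\varphi_i(\rho\cup X_A)<\tau/2)\leq14\,u\ln(1/\tau)$.
\end{lemma}

\begin{lemma}
\label{lem:false}
$\E\sum_{j\in A}\varphi_j(\rho\cup X_A)\leq2uH(\rho)$.
\end{lemma}

Call a rule \emph{$\tau$-informative} if all its conditions have gain at least $\tau$. Since one run of the sieve returns only one rule, we obtain an inequality that resembles Kraft's inequality for prefix codes.

\begin{proposition}
\label{prop:kraft}
Let $0<\tau\leq1$, $L=\ln(e/\tau)$ and $0<z\leq1/(112L)$. Run the sieve with the score $\varphi$ and with $\theta=\tau/2$, $\eta=1/(28L)$ and $\lambda=56Lz$. Then every $\tau$-informative rule $\rho$ satisfies
\[
\E[\ln w_\rho(X)\mid\rho]\geq|\rho|\ln z-64zH(\rho)/\tau .
\]
Consequently,
\[
\sum_{\rho\ \tau\text{-informative}}\mu(\rho)\,z^{|\rho|}\,e^{-64zH(\rho)/\tau}\leq1 .
\]
\end{proposition}

Every $\epsilon$-irredundant rule is $\epsilon^2/2$-informative, and item~1 of Theorem~\ref{thm:count} follows by choosing $z$. Exact sufficient reasons have $H(\rho)=0$, so the term $1/(k\epsilon^2)$ is not needed for them.

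\section{Applications of the Sieve}

Sampling cannot decide whether an improvement is slightly above or slightly below $\epsilon$. We therefore allow borderline rules in the output.

\begin{definition}[Mining]
An algorithm \emph{mines} a set of $\epsilon$-irredundant rules \emph{with error $\xi$} if, with probability at least $1-\xi$, it returns a list that contains all rules of the set, contains only $\epsilon/2$-irredundant rules, and gives the confidence of every listed rule up to $\pm\epsilon/8$.
\end{definition}

We count the expected number of evaluations. The remaining work is polynomial per evaluation. The notation $\tO$ hides factors that are polynomial in $1/\epsilon$, in the length bound $k$ and in the logarithms of the other parameters.

\subsection{All Reasons with Large Coverage}

In order to explain the forest as a whole, we run the sieve on independent random inputs.

\begin{theorem}
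\label{thm:global}
Consider a classifier with independent features and let $\kappa,\xi\in(0,1)$.
\begin{enumerate}
\item The rules in $\irr(k,\epsilon)$ with coverage at least $\kappa$ can be mined with error $\xi$ using $\tO(nB^k/\kappa)$ evaluations.
\item Every $\epsilon$-irredundant rule with coverage at least $\kappa$ has length at most $\ln(1/\kappa)/\epsilon$. Hence, for fixed $\epsilon$, all these rules can be mined with a number of evaluations that is polynomial in $n$, $1/\kappa$ and $\log(1/\xi)$.
\item If every feature is uniformly distributed, then the number of these rules is at most
\[
M=e^{1/\epsilon^2}\,(1/\kappa)^{\,9+\log_2\ln(e/\epsilon)},
\]
and they can be mined with error $\xi$ using $\tO(nM)$ evaluations.
\end{enumerate}
\end{theorem}

For $\kappa=2^{-k}$, the first forest in Proposition~\ref{prop:lower} has at least $(1/\kappa)^{\log_2\lfloor\log_2(1/\epsilon)\rfloor}$ such rules. The exponent in item~3 is therefore optimal up to an additive constant.

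\subsection{All Reasons for an Input}

A numerical feature of a forest can have hundreds of cells, so that even short rules have tiny coverage. If we are only interested in the reasons for one input $x$, Theorem~\ref{thm:count} says that there are typically few of them. As we show next, finding them does not require paying for their coverage either. Before every run of the sieve, we replace each coordinate of $x$ by a fresh value with probability $1/2$. This keeps the other coordinates of $x$ from hiding a reason in all runs.

\begin{theorem}
\label{thm:local}
Consider a classifier with independent features and an input $x$ drawn from $\mu$. The rules in $\irr(k,\epsilon)$ that $x$ satisfies can be mined with error $\xi$ using $\tO(n(2B^2)^k/\xi)$ evaluations. The error probability is taken over $x$ and the random choices of the algorithm.
\end{theorem}

For fixed $\epsilon$ and $k=O(\log n)$, this is polynomial in $n$ and $1/\xi$, and it does not depend on the domains. Some inputs have to be excluded.

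\begin{proposition}
\label{prop:worst}
For $1\leq k\leq n$, there are $n$ independent uniform features and an input $x$ with the following property. Every algorithm that queries the classifier on at most $Q$ inputs has, for some classifier, probability at most $(Q+1)/\binom nk$ of mining the rules in $\irr(k,1/4)$ that $x$ satisfies.
\end{proposition}

\subsection{Ambiguous Inputs and Interval Conditions}
\label{sec:ties}

The Markov network of \cite{PYT22} discards inputs with a tie. Its queries are therefore $P_\rf(y\mid\rho)=P(Y=y\mid\rho,Y\neq\bot)$. We call $\rho=a_S$ \emph{$(\epsilon,\beta)$-irredundant} if $Y\neq\bot$ has probability at least $\beta>0$ given $\rho$ and given each $\rho-i$, and $|P_\rf(y\mid\rho)-P_\rf(y\mid\rho-i)|\geq\epsilon$ for all $i\in S$.

\begin{proposition}
\label{prop:ties}
Item~1 of Theorem~\ref{thm:count}, items~1 and~3 of Theorem~\ref{thm:global} and Theorem~\ref{thm:local} hold for $(\epsilon,\beta)$-irredundant rules, with $\epsilon\sqrt\beta$ in place of $\epsilon$ in the bounds. The lists then contain only $(\epsilon/2,\beta/2)$-irredundant rules.
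\end{proposition}

It is also natural to merge neighbouring cells. Suppose that every feature $i$ comes with a family $\mathcal K_i$ of subsets of its domain. A \emph{box} is a conjunction of conditions $X_i\in C_i$ with $C_i\in\mathcal K_i$ on distinct features. Coverage, confidence and irredundancy are defined as before.

\begin{proposition}
\label{prop:boxes}
Let $\Lambda\geq1$ and suppose that $\sum_{C\in\mathcal K_i}P(X_i\in C)^2\leq\Lambda$ for all $i$. Then there are at most $(\Lambda B)^k/\kappa^3$ many $\epsilon$-irredundant boxes of length at most $k$ and coverage at least $\kappa$, and they can be mined using $\tO(n(\Lambda B)^k/\kappa^3)$ evaluations. No $\epsilon$-irredundant box with coverage at least $\kappa$ is longer than $\ln(1/\kappa)/\epsilon$.
\end{proposition}

\begin{example}
Consider an ordered feature with $q$ equally likely cells. For every $j\geq0$ with $2^j\leq q$, cut the domain into consecutive blocks of $2^j$ cells, and admit all unions of at most $m$ consecutive blocks. This gives intervals of all scales at a relative precision of order $1/m$. Scale $j$ contributes at most $(2q/2^j)\cdot m\cdot(m2^j/q)^2$ to the sum, so we can take $\Lambda=4m^3$ for every $q$. Thus, for fixed $\epsilon$ and $m$, interval rules can be mined in polynomial time.
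\end{example}

\subsection{Dependent Features}
\label{sec:dep}

The sieve itself does not need independence. We measure dependence by a quantity from the theory of spectral independence \cite{ALO20,FGYZ21}. Here, $\TV$ denotes the total variation distance.

\begin{definition}[Total Influence]
A distribution $\mu$ has \emph{total influence at most} $\alpha\geq1$ if, for every rule $\sigma$, every feature $i$ not fixed by $\sigma$ and all values $a,b$ of $X_i$ that are possible given $\sigma$,
\[
\sum_{j=1}^n\TV\big(P(X_j\mid\sigma,X_i=a),\,P(X_j\mid\sigma,X_i=b)\big)\leq\alpha .
\]
\end{definition}

Independent features have $\alpha=1$. If $\mu$ is a Markov network with positive factors and the Dobrushin influences of each feature on the others add up to at most $\gamma<1$, then we can take $\alpha=1/(1-\gamma)$ by Dobrushin's comparison theorem \cite[Chapter~8]{Geo11}. An evaluation now draws the free features from their conditional distribution.

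\begin{theorem}
\label{thm:dep}
If $\mu$ has total influence at most $\alpha$, then every classifier satisfies
\[
\sum_{\rho\in\irr(k,\epsilon)}\mu(\rho)\leq2\,(320\alpha/\epsilon^2)^k .
\]
The rules in $\irr(k,\epsilon)$ with coverage at least $\kappa$ can be mined with error $\xi$ using $\tO(n(320\alpha/\epsilon^2)^k/\kappa)$ evaluations.
\end{theorem}

A factor of order $\alpha$ per condition is necessary. Take the conjunction of $k$ uniform bits and make $\alpha$ identical copies of every bit. The total influence is $\alpha$, and there are $\alpha^k$ many $1/2$-irredundant rules of length $k$ and coverage $2^{-k}$.

\section{Conclusions and Future Work}

We determined how many irredundant reasons a classifier with independent features can have, up to a constant factor per condition. For a fixed minimum improvement, all reasons with inverse polynomial coverage can be listed in polynomial time, and so can all reasons of logarithmic length for a typical input. This replaces the exhaustive search of \cite{PYT22} by a mining algorithm with a completeness guarantee.

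The guarantee does not include reasons that consist of many individually weak conditions, unless $\epsilon$ is decreased accordingly. Our constants are not optimized and we have not run experiments. Two questions remain open for dependent features: whether the dependence on $\epsilon$ in Theorem~\ref{thm:dep} becomes logarithmic for large $k$, and whether Theorem~\ref{thm:local} has an analogue.

\appendix

\section{Proofs}

We use two standard properties of $d$. It is jointly convex, and $2d(p,q)\leq\KL(p\,\|\,q)$. We also use the following identities. Let $\Phi$ be a function on the subsets of a finite set $J$, let $V$ be a $u$-random subset of $J$ with $0<u<1$, and let $F(u)=\E\,\Phi(V)$. Then
\begin{equation}
\label{eq:russo}
F'(u)=\sum_{j\in J}\E[\Phi(V\cup\{j\})-\Phi(V\setminus\{j\})]
=\frac{1}{1-u}\,\E\sum_{j\in J\setminus V}[\Phi(V\cup\{j\})-\Phi(V)].
\end{equation}

\subsection{The Sieve}

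\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
We number the rounds $t=0,1,\dots$ and toss all coins independently in advance. Every feature $j$ gets a lifetime $\ell_j\in\{-1,0,1,\dots\}$ with $P(\ell_j\geq t)=\eta2^{-t}$ for $t\geq0$. A feature that has not been locked belongs to $R$ in round $t$ iff $\ell_j\geq t$. For all $j$ and $t$, a bit $b_{j,t}$ with $P(b_{j,t}=1)=\lambda$ decides whether $j$ is locked if its test accepts in round $t$.

Fix an input $x$ that satisfies $\rho$. Let $A_t=\{j\notin S\mid\ell_j\geq t\}$ and $\sigma_t=\rho\cup x_{A_t}$, and define
\[
t_i=\min\{t\mid s_i(\sigma_t)\geq\theta\}\quad(i\in S),\qquad
\mathcal N=\{(j,t)\mid j\in A_t,\ s_j(\sigma_t)\geq\theta/2\}.
\]
Letting $u\to0$ in (a) shows that $s_i(\rho)\geq\theta$. As $A_t$ is eventually empty, all $t_i$ and $\mathcal N$ are finite. They depend only on $x$ and on the lifetimes outside $S$. Let $W$ be the event that
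\begin{itemize}
\item $\ell_i\geq t_i$ and $b_{i,t_i}=1$ for all $i\in S$, and
\item $b_{j,t}=0$ for all $(j,t)\in\mathcal N$.
\end{itemize}
Assume that $W$ holds and that all answers are valid. We show by induction that, after $t$ rounds,
\[
R=S\cup A_t\qquad\text{and}\qquad\{i\in S\mid t_i<t\}\subseteq K\subseteq S .
\]
This is true for $t=0$. If it is true for $t$, then the tests in round $t$ are applied to $\sigma_t$. A feature $j\notin S$ can be accepted only if $(j,t)\in\mathcal N$, so it is not locked. An unlocked feature $i\in S$ with $t_i=t$ is accepted and locked. A feature $i\in S$ that stays unlocked has $\ell_i\geq t_i>t$ and is not deleted. This proves the claim for $t+1$. When the loop stops, we have $S\subseteq R=K\subseteq S$, so the sieve returns $\rho$.

Conditioning on the lifetimes outside $S$, we get
\[
w_\rho(x):=P(W)=\E\Big[(1-\lambda)^{|\mathcal N|}\prod_{i\in S}\eta\lambda2^{-t_i}\Big]>0 .
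\]
Now let $x$ be random. The set $A_t$ is $\eta2^{-t}$-random, so (a) and (b) give
\[
\E\,t_i=\sum_{t\geq0}P(t_i>t)\leq\sum_{t\geq0}c_1\eta2^{-t}=2c_1\eta,
\qquad\E\,|\mathcal N|\leq2c_2\eta .
\]
The claim follows from Jensen's inequality and from $\ln(1-\lambda)\geq-2\lambda$, which holds for $\lambda\leq1/2$.
\end{proof}

Both estimates for the smoothed gain rest on the following known fact (compare \cite{MT10}), which we prove for completeness.

\begin{lemma}
\label{lem:entropy}
Let $\pi$ be a product distribution on a finite space with coordinates in $J$, and let $\nu$ be any distribution on the support of $\pi$. Let $F(u)=\E\,\KL(\nu_V\|\pi_V)$, where $V$ is a $u$-random subset of $J$ and the index denotes the marginal. Then $F(u)\leq uF(1)$ for $u\in[0,1]$, and $F'(u)\leq F(1)/(1-u)$ for $u\in(0,1)$.
\end{lemma}
\begin{proof}
Let $\Phi(V)=\KL(\nu_V\|\pi_V)$ and $Z\sim\nu$. For $j\notin V$, we have
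\[
\Phi(V\cup\{j\})-\Phi(V)=-\E\ln\pi_j(Z_j)-H(Z_j\mid Z_V),
\]
where the last term is the conditional entropy. This is nondecreasing in $V$. By \eqref{eq:russo}, $F'$ is nondecreasing, so $F$ is convex. Since $F(0)=0$, we get $F(u)\leq uF(1)$. Since $F\geq0$, we get $(1-u)F'(u)\leq F(1)-F(u)\leq F(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
Let $\sigma$ be a rule that fixes $i$, and let $T$ be a set of features not fixed by $\sigma$. By independence, $X_T$ has the same distribution given $\sigma$ and given $\sigma-i$. Hence, $\E\,p(\sigma\cup X_T)=p(\sigma)$ and $\E\,p((\sigma-i)\cup X_T)=p(\sigma-i)$. Joint convexity of $d$ gives
\begin{equation}
\label{eq:mono}
\E\,G_i(\sigma\cup X_T)\geq G_i(\sigma).
\end{equation}

For every $j\notin S$ independently, let $Z_j=X_j$ with probability $1/2$ and $Z_j=*$ otherwise. The distribution $\pi$ of $Z$ is a product distribution. We read $Z$ as the rule that fixes the features with $Z_j\neq*$, and let $h(Z)=G_i(\rho\cup Z)\in[0,1]$. By \eqref{eq:mono}, $m=\E\,h(Z)\geq\tau$. Let $\nu$ be the distribution with density $h/m$ with respect to $\pi$. As this density is at most $1/\tau$, we have $\KL(\nu\|\pi)\leq\ln(1/\tau)$.

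Let $V$ be a $2u$-random subset of $[n]\setminus S$, independent of $Z\sim\pi$. The density of $\nu_V$ with respect to $\pi_V$ at $Z_V$ is $r=\E[h(Z)\mid V,Z_V]/m$. Since $\E\,r=1$, Lemma~\ref{lem:entropy} gives
\[
\E[r\ln r-r+1]=\E\,\KL(\nu_V\|\pi_V)\leq2u\ln(1/\tau).
\]
The function $r\ln r-r+1$ is nonnegative, and it is at least $(1-\ln2)/2>1/7$ for $r\leq1/2$. Therefore, $P(r<1/2)\leq14u\ln(1/\tau)$.

Finally, let $A=\{j\in V\mid Z_j\neq*\}$. This set is $u$-random and independent of $X$, and $Z_A=X_A$. The number $mr$ is the expected gain of $i$ when we extend $\rho\cup X_A$ by fixing each feature outside $S\cup V$ to a fresh value with probability $1/2$. In the definition of $\varphi_i(\rho\cup X_A)$, we do the same for the features in $V\setminus A$ as well. By \eqref{eq:mono}, $\varphi_i(\rho\cup X_A)\geq mr\geq\tau r$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:false}]
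All probabilities in this proof are conditioned on $\rho$. For $V\subseteq[n]\setminus S$, let $\Phi(V)=I(Y;X_V)$ be the mutual information, and let $F(v)=\E\,\Phi(V)$ for a $v$-random $V$. We have
\[
\Phi(V)=\sum_{y'}P(Y=y')\,\KL\big(P(X_V\mid Y=y')\,\|\,\mu_V\big).
\]
Applying Lemma~\ref{lem:entropy} to every term gives $F'(v)\leq F(1)/(1-v)\leq H(\rho)/(1-v)$.

Now let $v=(1+u)/2$ and fix $j\notin S$. Given $j\in A$, the rule $(\rho\cup X_A)^+$ is distributed like $\rho\cup X_{V\cup\{j\}}$ for a $v$-random set $V$. For fixed $V$, the inequality $2d\leq\KL$ gives
\[
2\,\E\,G_j(\rho\cup X_{V\cup\{j\}})\leq I(Y;X_j\mid X_{V\setminus\{j\}})=\Phi(V\cup\{j\})-\Phi(V\setminus\{j\}).
\]
We average over $V$, multiply by $P(j\in A)=u$ and sum over $j$. By \eqref{eq:russo},
\[
\E\sum_{j\in A}\varphi_j(\rho\cup X_A)\leq\frac u2F'(v)\leq\frac{uH(\rho)}{1-u}\leq2uH(\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kraft}]
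The parameters satisfy $\eta,\lambda\leq1/2$ and $\eta\lambda=2z$. By Lemma~\ref{lem:true}, condition (a) holds with $c_1=14L$. By Lemma~\ref{lem:false} and Markov's inequality, condition (b) holds with $c_2=8H(\rho)/\tau$. Since $2c_1\eta=1$, Lemma~\ref{lem:sieve} gives the first claim.

Now run the sieve on $X\sim\mu$ with the exact test $\varphi_j(\sigma)\geq\theta$. By Jensen's inequality, it returns $\rho$ with probability at least
\[
\mu(\rho)\,\E[w_\rho(X)\mid\rho]\geq\mu(\rho)\,z^{|\rho|}e^{-64zH(\rho)/\tau}.
\]
The probabilities of different outputs add up to at most $1$.
\end{proof}

\subsection{Counting}

From now on, we merge all classes different from $y$. Then $Y$ takes at most the three values $y$, \emph{other} and $\bot$, and $H(\rho)\leq\ln3$.

\begin{lemma}
\label{lem:gain}
Every $\epsilon$-irredundant rule is $\epsilon^2/2$-informative, and every $(\epsilon,\beta)$-irredundant rule is $\beta\epsilon^2/2$-informative.
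\end{lemma}
\begin{proof}
For distributions $q,q'$, the Cauchy--Schwarz inequality gives
\[
\TV(q,q')^2\leq\tfrac14\|\sqrt q-\sqrt{q'}\|_2^2\,\|\sqrt q+\sqrt{q'}\|_2^2=1-\langle\sqrt q,\sqrt{q'}\rangle^2\leq2d(q,q').
\]
This proves the first claim. For the second, write the restrictions of $p(\rho)$ and $p(\rho-i)$ to the values different from $\bot$ as $bq$ and $b'q'$, where $q,q'$ are distributions. Then $b\geq\beta$ and $\TV(q,q')\geq\epsilon$. The distance from $\sqrt{bq}$ to $\sqrt{b'q'}$ is at least the distance from $\sqrt{bq}$ to the line spanned by $\sqrt{q'}$. Hence, $2G_i(\rho)\geq b\,(1-\langle\sqrt q,\sqrt{q'}\rangle^2)\geq\beta\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
1. Let $m=\lfloor\log_2(1/\epsilon)\rfloor$ and take $k$ disjoint blocks of $m$ features. For every block, one tree votes for $y$ iff some feature in the block is $1$. Another $k-1$ trees always vote for the other class. The number of trees is odd, and the forest returns $y$ iff every block contains a $1$. Each of the $m^k$ rules that set one feature per block to $1$ has confidence $1$. Deleting a condition lowers the confidence by $2^{-m}\geq\epsilon$.

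2. Let $m$ be the largest even number with $m\leq1/(8\epsilon^2)$. Since $\epsilon\leq1/4$, we have $m\geq2$ and $m\geq1/(16\epsilon^2)$. Take $m+k$ features, one tree per feature that votes for $y$ iff the feature is $1$, and $k-1$ trees that always vote for the other class. The number of trees is odd, and the forest returns $y$ iff at least $k+m/2$ features are $1$. Consider a rule that sets $k$ features to $1$. Deleting one of its conditions lowers the confidence by
\[
\frac12\binom{m}{m/2}2^{-m}\geq\frac{1}{2\sqrt{2m}}\geq\epsilon .
\]
There are $\binom{m+k}{k}\geq(m/k)^k\geq(32k\epsilon^2)^{-k}$ such rules.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
1. We apply Lemma~\ref{lem:gain} and Proposition~\ref{prop:kraft} with
\[
\tau=\frac{\epsilon^2}{2},\qquad\frac1z=224\Big(\ln\frac e\epsilon+\frac1{k\epsilon^2}\Big).
\]
This choice of $z$ is allowed because $L=\ln(2e/\epsilon^2)\leq2\ln(e/\epsilon)$. Furthermore,
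\begin{equation}
\label{eq:penalty}
64zH(\rho)/\tau\leq141\,z/\epsilon^2,
\end{equation}
which is at most $k$. As $z\leq1$ and $e/z\leq B$, every $\rho\in\irr(k,\epsilon)$ satisfies
\begin{equation}
\label{eq:main}
\E[\ln w_\rho(X)\mid\rho]\ \geq\ |\rho|\ln z-64zH(\rho)/\tau\ \geq\ -k\ln B .
\end{equation}
The second inequality of Proposition~\ref{prop:kraft} now gives the claim.

2. All rules in Proposition~\ref{prop:lower} have coverage $2^{-k}$. The larger of $\lfloor\log_2(1/\epsilon)\rfloor$ and $1/(32k\epsilon^2)$ is at least a constant multiple of $B$.
\end{proof}

\subsection{Mining}

We first explain how to implement the tests and how to clean up the output.

\begin{lemma}
\label{lem:impl}
Let $\tau=\epsilon^2/2$. With an expected number of $\tO(nN)$ evaluations, we can carry out $N$ runs of the sieve from Proposition~\ref{prop:kraft} and filter their outputs such that the following holds with probability at least $1-\xi/2$. All answers are valid, all returned rules from $\irr(k,\epsilon)$ are kept, and all kept rules are $\epsilon/2$-irredundant and have their confidence estimated up to $\pm\epsilon/8$.
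\end{lemma}
\begin{proof}
Let $\hat p$ be the empirical distribution of $m$ samples from a distribution $p$ on three values. Then
\[
\E\|\sqrt{\hat p}-\sqrt p\|_2^2\leq\sum_{y':\,p_{y'}>0}\frac{\E(\hat p_{y'}-p_{y'})^2}{p_{y'}}\leq\frac3m .
\]
Moreover, $|d(\hat p,\hat q)-d(p,q)|\leq\|\sqrt{\hat p}-\sqrt p\|_2+\|\sqrt{\hat q}-\sqrt q\|_2$. Hence, by drawing $\sigma^+$ and making $O(\tau^{-2})$ evaluations for $\sigma^+$ and $\sigma^+-j$, we obtain a random number in $[0,1]$ whose mean is within $\tau/16$ of $\varphi_j(\sigma)$. The test averages $O(\tau^{-2}\log(1/\xi'))$ such numbers and accepts iff the average is at least $3\tau/8$. By Hoeffding's inequality, the answer is invalid with probability at most $\xi'$.

The expected number of tests in one run is at most $\sum_{t\geq0}n\eta2^{-t}\leq n$. For $\xi'=\xi/(4nN)$, all answers are therefore valid with probability at least $1-\xi/4$.

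We discard outputs that are longer than $k$. For every other output $\rho$, we estimate $\conf(\rho)$ and all $\conf(\rho-i)$ up to $\pm\epsilon/8$, with total failure probability $\xi/4$. We keep $\rho$ iff all estimated differences have absolute value at least $3\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
1. We run the sieve on independent inputs drawn from $\mu$, with the parameters from the proof of Theorem~\ref{thm:count}. Call a run \emph{good for $\rho$} if its input satisfies $\rho$ and the event from Lemma~\ref{lem:sieve} occurs. By \eqref{eq:main} and Jensen's inequality, a run is good for a given rule of interest with probability at least $1/M_0$, where $M_0=B^k/\kappa$. No run is good for two rules, so there are at most $M_0$ rules of interest. Among $N=\lceil M_0\ln(2M_0/\xi)\rceil$ runs, there is a good one for each of them with probability at least $1-\xi/2$. The claim follows from Lemma~\ref{lem:impl}.

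2. Let $\rho=a_S$ be $\epsilon$-irredundant, let $i\in S$ and let $q=P(X_i=a_i)$. By independence, $\conf(\rho-i)=q\conf(\rho)+(1-q)c'$ for some $c'\in[0,1]$. Hence, $\epsilon\leq1-q$. It follows that $\kappa\leq\mu(\rho)\leq e^{-\epsilon|\rho|}$. For fixed $\epsilon$, $B$ is bounded by a constant, so $B^k$ is polynomial in $1/\kappa$ for $k=\lceil\ln(1/\kappa)/\epsilon\rceil$.

3. For uniform features, $q<1$ implies $q\leq1/2$, and so $|\rho|\leq\log_2(1/\kappa)$. We now use $1/z=224\ln(e/\epsilon)$. By Proposition~\ref{prop:kraft} and \eqref{eq:penalty}, a run is good for $\rho$ with probability at least
\[
\kappa\,z^{\log_2(1/\kappa)}e^{-1/\epsilon^2}=\kappa^{1+\log_2(1/z)}e^{-1/\epsilon^2}\geq1/M,
\]
because $1+\log_2224<9$. We conclude as in item~1.
\end{proof}

For a function $f$ on a finite product probability space, let $Tf(x)=\E f(x')$, where $x'$ is obtained from $x$ by redrawing each coordinate independently with probability $1/2$. The following lemma is a special case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS13}. We include a short proof.

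\begin{lemma}
\label{lem:reverse}
If $f>0$, then $\E[1/Tf]\leq\exp(-\E\ln f)$.
\end{lemma}
\begin{proof}
First, suppose that there is one coordinate. By homogeneity, we can assume $\E f=1$, so that $Tf=(1+f)/2$. The function $h(r)=1-\ln r+(r-1)/2-2/(1+r)$ satisfies $h(1)=h'(1)=0$ and $h''(r)=r^{-2}-4(1+r)^{-3}\geq0$ for $r>0$. Hence, $h\geq0$ and
\[
\E[1/Tf]\leq1-\E\ln f\leq\exp(-\E\ln f).
\]
In general, write $T=T'T_1$, where $T_1$ acts on the first coordinate and $T'$ on the others. Let $\E'$ be the expectation and $\Gamma(\cdot)=\exp(\E'\ln(\cdot))$ the geometric mean over the other coordinates, and let $g(x_1)=\Gamma(f(x_1,\cdot))$. By induction and by concavity of the geometric mean,
\[
\E'\frac{1}{Tf(x_1,\cdot)}\leq\frac{1}{\Gamma(T_1f(x_1,\cdot))}\leq\frac1{T_1g(x_1)} .
\]
We average over $x_1$ and apply the case of one coordinate to $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
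In each of $N$ runs, we draw a new copy $x'$ of $x$ as in the definition of $T$ and apply the sieve to $x'$, with the parameters from the proof of Theorem~\ref{thm:count}. We discard outputs that $x$ does not satisfy.

Let $\rho=a_S\in\irr(k,\epsilon)$ and regard $w_\rho$ as a function of the coordinates outside $S$. If $x$ satisfies $\rho$, then no coordinate in $S$ is redrawn with probability $2^{-|S|}$. A run is therefore good for $\rho$ with probability at least
\[
v_\rho(x)=2^{-k}\,Tw_\rho(x_{[n]\setminus S}).
\]
Lemma~\ref{lem:reverse} and \eqref{eq:main} give $\E[1/v_\rho(X)\mid\rho]\leq(2B)^k$. Given $x$, the runs are independent, and $(1-v)^N\leq1/(Nv)$ for $v\in(0,1]$. Hence, the probability that $x$ satisfies some rule in $\irr(k,\epsilon)$ for which no run is good is at most
\[
\sum_{\rho\in\irr(k,\epsilon)}\mu(\rho)\,\E\big[(1-v_\rho(X))^N\mid\rho\big]
\leq\frac{(2B)^k}{N}\sum_{\rho\in\irr(k,\epsilon)}\mu(\rho)\leq\frac{(2B^2)^k}{N},
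\]
where the last step is Theorem~\ref{thm:count}. We choose $N=\lceil2(2B^2)^k/\xi\rceil$ and apply Lemma~\ref{lem:impl}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Let every feature be uniform on $\{1,\dots,q\}$ with $q=10n$, and let $x=(1,\dots,1)$. For a set $S$ of $k$ features, let $f_S$ return $y$ iff the features with value $1$ are exactly those in $S$. Then $\conf(x_S)=(1-1/q)^{n-k}\geq0.9$. Every rule $x_U$ with $S\not\subseteq U$ has confidence at most $1/q\leq0.1$. Hence, $x_S$ is $1/4$-irredundant, and no other rule $x_U$ of length $k$ is $1/8$-irredundant. A correct list therefore determines $S$.

Fix the random choices of the algorithm and consider its run when no query is answered with $y$. Every query is classified as $y$ by at most one $f_S$. For all but at most $Q$ sets $S$, the algorithm thus performs this same run, and its output is correct for at most one of them. Averaging over $S$ and the random choices gives the claim.
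\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
By Lemma~\ref{lem:gain}, the rules in question are $(\epsilon\sqrt\beta)^2/2$-informative. In particular, they do not fix a feature that has only one value. Apart from the final filter, the proofs of the listed results use no other property of the rules. The new filter estimates the probability of $Y\neq\bot$ given $\rho$ and given each $\rho-i$ up to $\pm\beta/4$, and discards $\rho$ if an estimate is below $3\beta/4$. Otherwise, all these probabilities are at least $\beta/2$. We can then estimate the values of $P_\rf$ by rejection sampling with overhead $O(1/\beta)$ and proceed as in Lemma~\ref{lem:impl}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boxes}]
Before every run, we independently choose one set for every feature $i$. We choose $C\in\mathcal K_i$ with probability $P(X_i\in C)^2/\Lambda$, and the whole domain with the remaining probability. We replace $X_i$ by the indicator of the chosen set. The indicators are independent, and $Y$ is a randomized function of them that we can evaluate.

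With probability at least $\mu(\rho)^2\Lambda^{-k}$, we choose all sets of a given box $\rho$ of length at most $k$. In this case, $\rho$ becomes an ordinary rule with the same coverage, and the confidences of $\rho$ and all $\rho-i$ are unchanged. By \eqref{eq:main}, a run is good for a given box of interest with probability at least $\kappa^3(\Lambda B)^{-k}$. The remaining claims follow as in items~1 and~2 of Theorem~\ref{thm:global}.
\end{proof}

\subsection{Dependent Features}

The following consequence of bounded influence is standard in work on spectral independence \cite{ALO20,FGYZ21}.

\begin{lemma}
\label{lem:var}
If $\mu$ has total influence at most $\alpha$, then every rule $\sigma$ satisfies
\[
\sum_{j\text{ not fixed by }\sigma}\Var\big(\conf(\sigma\cup X_j)\mid\sigma\big)\leq\alpha/4 .
\]
\end{lemma}
\begin{proof}
We condition on $\sigma$ throughout. Consider the space of tuples $g=(g_j)_j$, where $g_j$ is a function with mean zero on the possible values of $X_j$. We give it the inner product $\sum_j\E[g_jg'_j]$. Let $\mathsf Ag=\sum_jg_j(X_j)$. The adjoint of $\mathsf A$ maps a function $f$ of $X$ with mean zero to $(\E[f\mid X_j])_j$. Thus,
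\[
(\mathsf A^*\mathsf Ag)_i(a)=\sum_j\E[g_j(X_j)\mid X_i=a].
\]
The expression $\max_j(\max g_j-\min g_j)$ is a norm on the tuples. By the definition of total influence, $\mathsf A^*\mathsf A$ increases this norm by a factor of at most $\alpha$. Its eigenvalues are therefore at most $\alpha$, and so $\|\mathsf A^*f\|^2\leq\alpha\,\E f^2$. We apply this to $f=P(Y=y\mid X)-\conf(\sigma)$, for which $\E f^2\leq1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
We use the score $s_j(\sigma)=|\conf(\sigma)-\conf(\sigma-j)|$ and the threshold $\theta=\epsilon/2$. Let $\rho=a_S\in\irr(k,\epsilon)$, let $u\leq1/2$, and let $X$ and $A$ be as in Lemma~\ref{lem:sieve}.

For (b), we substitute $A\setminus\{j\}$ for $A$ and use Lemma~\ref{lem:var} to get
\[
\E\sum_{j\in A}s_j(\rho\cup X_A)^2=\frac{u}{1-u}\,\E\sum_{j\notin S\cup A}s_j(\rho\cup X_{A\cup\{j\}})^2\leq\frac{\alpha u}{2}.
\]
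By Markov's inequality, (b) holds with $c_2=8\alpha/\epsilon^2$.

For (a), fix $i\in S$ and $\rho'\in\{\rho,\rho-i\}$, and let
\[
F(u)=\E\big(\conf(\rho'\cup X_A)-\conf(\rho')\big)^2 .
\]
Note that $X$ is conditioned on $\rho$ in both cases. In order to bound $F'$ by \eqref{eq:russo}, we fix $A$ and $X_A$ and write $\sigma=\rho\cup X_A$ and $\sigma'=\rho'\cup X_A$. Adding a feature $j\notin S\cup A$ changes the square by
\[
r_j(X_j)=\big(\conf(\sigma'\cup X_j)-\conf(\rho')\big)^2-\big(\conf(\sigma')-\conf(\rho')\big)^2 .
\]
We have $\E[r_j\mid\sigma']=\Var(\conf(\sigma'\cup X_j)\mid\sigma')$, and these terms add up to at most $\alpha/4$ by Lemma~\ref{lem:var}. The values of $r_j$ lie in an interval of length $1$, so
\[
\E[r_j\mid\sigma]\leq\E[r_j\mid\sigma']+\TV\big(P(X_j\mid\sigma),P(X_j\mid\sigma')\big).
\]
If $\rho'=\rho$, the last term is zero. Otherwise, $P(X_j\mid\sigma')$ is a mixture of the distributions $P(X_j\mid\sigma',X_i=b)$ with weights that do not depend on $j$. The last terms then add up to at most $\alpha$. Hence, $F'(u)\leq(5\alpha/4)/(1-u)\leq5\alpha/2$. Since $F(0)=0$, we get $F(u)\leq5\alpha u/2$.

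Combining the two choices of $\rho'$, the random variable
\[
\big(\conf(\rho\cup X_A)-\conf((\rho-i)\cup X_A)\big)-\big(\conf(\rho)-\conf(\rho-i)\big)
\]
has second moment at most $10\alpha u$. If $s_i(\rho\cup X_A)<\epsilon/2$, then its absolute value exceeds $\epsilon/2$. Thus, (a) holds with $c_1=40\alpha/\epsilon^2$.

We choose $\eta=\epsilon^2/(80\alpha)$ and $\lambda=1/2$, so that $2c_1\eta=1$ and $4c_2\eta\lambda=1/5$. By Lemma~\ref{lem:sieve} and Jensen's inequality, a run on $X\sim\mu$ is good for $\rho$ with probability at least
\[
\mu(\rho)\,e^{-1/5}(\eta/4)^{|\rho|}\geq\frac{\mu(\rho)}{2}\Big(\frac{\epsilon^2}{320\alpha}\Big)^k .
\]
Summing over $\rho$ gives the first claim. The scores can be estimated directly by sampling, so the second claim follows as in Lemma~\ref{lem:impl} and item~1 of Theorem~\ref{thm:global}.
\end{proof}

\begin{thebibliography}{WMHK21}

\bibitem[ABRS22]{ABRS22}
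Marcelo Arenas, Pablo Barcel\'o, Miguel Romero, and Bernardo Subercaseaux.
\newblock On computing probabilistic explanations for decision trees.
\newblock In {\em NeurIPS}, 2022.

\bibitem[ALO20]{ALO20}
Nima Anari, Kuikui Liu, and Shayan Oveis Gharan.
\newblock Spectral independence in high-dimensional expanders and applications to the hardcore model.
\newblock In {\em FOCS}, 2020.

\bibitem[ALWZ21]{ALWZ21}
Ryan Alweiss, Shachar Lovett, Kewen Wu, and Jiapeng Zhang.
\newblock Improved bounds for the sunflower lemma.
\newblock {\em Annals of Mathematics}, 194(3), 2021.

\bibitem[AS94]{AS94}
Rakesh Agrawal and Ramakrishnan Srikant.
\newblock Fast algorithms for mining association rules in large databases.
\newblock In {\em VLDB}, 1994.

\bibitem[BAG00]{BAG00}
Roberto~J. Bayardo, Rakesh Agrawal, and Dimitrios Gunopulos.
\newblock Constraint-based rule mining in large, dense databases.
\newblock {\em Data Mining and Knowledge Discovery}, 4, 2000.

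\bibitem[BLT21]{BLT21}
Guy Blanc, Jane Lange, and Li-Yang Tan.
\newblock Provably efficient, succinct, and precise explanations.
\newblock In {\em NeurIPS}, 2021.

\bibitem[Bre01]{Bre01}
Leo Breiman.
\newblock Random forests.
\newblock {\em Machine Learning}, 45(1), 2001.

\bibitem[Enu26]{Enu26}
Enumerating the maximal reasons of tree ensembles: Complexity and an anytime tableau.
\newblock Preprint, arXiv:2612.50564.

\bibitem[FGYZ21]{FGYZ21}
Weiming Feng, Heng Guo, Yitong Yin, and Chihao Zhang.
\newblock Rapid mixing from spectral independence beyond the Boolean domain.
\newblock In {\em SODA}, 2021.

\bibitem[Geo11]{Geo11}
Hans-Otto Georgii.
\newblock {\em Gibbs Measures and Phase Transitions}.
\newblock De Gruyter, second edition, 2011.

\bibitem[GL89]{GL89}
Oded Goldreich and Leonid~A. Levin.
\newblock A hard-core predicate for all one-way functions.
\newblock In {\em STOC}, 1989.

\bibitem[IM21]{IM21}
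Yacine Izza and Jo\~ao Marques-Silva.
\newblock On explaining random forests with SAT.
\newblock In {\em IJCAI}, 2021.

\bibitem[IMR14]{IMR14}
Russell Impagliazzo, Cristopher Moore, and Alexander Russell.
\newblock An entropic proof of Chang's inequality.
\newblock {\em SIAM Journal on Discrete Mathematics}, 28(1), 2014.

\bibitem[Kar93]{Kar93}
David~R. Karger.
\newblock Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm.
\newblock In {\em SODA}, 1993.

\bibitem[KB26]{KB26}
Fr\'ed\'eric Koriche and Louenas Bounia.
\newblock Learning global probabilistic explanations.
\newblock arXiv:2611.29493, 2026.

\bibitem[Koz23]{Koz23}
Alexander Kozachinskiy.
\newblock Inapproximability of sufficient reasons for decision trees.
\newblock arXiv:2304.02781, 2023.

\bibitem[LWZ21]{LWZ21}
Shachar Lovett, Kewen Wu, and Jiapeng Zhang.
\newblock Decision list compression by mild random restrictions.
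\newblock {\em Journal of the ACM}, 68(6), 2021.

\bibitem[MOS13]{MOS13}
Elchanan Mossel, Krzysztof Oleszkiewicz, and Arnab Sen.
\newblock On reverse hypercontractivity.
\newblock {\em Geometric and Functional Analysis}, 23(3), 2013.

\bibitem[MT10]{MT10}
Mokshay Madiman and Prasad Tetali.
\newblock Information inequalities for joint distributions, with interpretations and applications.
\newblock {\em IEEE Transactions on Information Theory}, 56(6), 2010.

\bibitem[PYT22]{PYT22}
Nico Potyka, Xiang Yin, and Francesca Toni.
\newblock Explaining random forests using bipolar argumentation and Markov networks (technical report).
\newblock arXiv:2211.11699, 2022.

\bibitem[RSG18]{RSG18}
Marco~Tulio Ribeiro, Sameer Singh, and Carlos Guestrin.
\newblock Anchors: High-precision model-agnostic explanations.
\newblock In {\em AAAI}, 2018.

\bibitem[SAM25]{SAM25}
Bernardo Subercaseaux, Marcelo Arenas, and Kuldeep~S. Meel.
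\newblock Probabilistic explanations for linear models.
\newblock arXiv:2501.00154, 2025.

\bibitem[Web07]{Web07}
Geoffrey~I. Webb.
\newblock Discovering significant patterns.
\newblock {\em Machine Learning}, 68(1), 2007.

\bibitem[WMHK21]{WMHK21}
Stephan W\"aldchen, Jan MacDonald, Sascha Hauch, and Gitta Kutyniok.
\newblock The computational complexity of understanding binary classifier decisions.
\newblock {\em Journal of Artificial Intelligence Research}, 70, 2021.

\end{thebibliography}

\end{document}
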